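\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{thm}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{problem}{Problem}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\kop}{\kappa_{\mathrm{max,op}}}
\newcommand{\kp}{\kappa_{\mathrm{max},p}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\area}{area}

\begin{document}

\title[How far from optimal is the triangular lattice?]{How far from optimal is the triangular lattice\\ for the eigenvector problem?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Relative to the operator norm, the least eigenvector condition number of an
$n\times n$ matrix is asymptotic to $\rho_n=3^{1/4}\sqrt{n/(2\pi)}$, and the
triangular lattice gives the value $\rho_n+o(1)$. We prove that for large $n$ the
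optimum lies between $\rho_n-0.385$ and $\rho_n-0.01$. The error term thus has
exact order one, and the lattice is not optimal at that order. Both bounds come
from new estimates for packings of equal circles in a large circle.
\end{abstract}

\maketitle

\section{Introduction and Results}

Let $x$ be an eigenvector of $A\in\C^{n\times n}$ with eigenvalue $\lambda$, and
let $B$ be the compression of $A$ to $x^\perp$. The first order sensitivity of $x$
to perturbations of $A$, and the worst relative sensitivity among all eigenvectors,
are
\[
\kappa_x(A)=\frac1{\sigma_{\min}(B-\lambda\,\Id)}\qquad\text{and}\qquad
\kop(A)=\|A\|_{\mathrm{op}}\max_x\kappa_x(A).
\]
Write $\omega=e^{i\pi/3}$, let $\Lambda=\Z+\omega\Z$ be the triangular lattice, and
let $L_n$ be a diagonal matrix whose entries are $n$ points of $\Lambda$ closest to
the origin. Beltr\'an, B\'etermin, Grabner and Steinerberger \cite{BBGS} proved that
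both $\kop(L_n)$ and the minimum of $\kop$ equal $\rho_n+o(\sqrt n)$, where
\[
\rho_n=\frac{3^{1/4}}{\sqrt{2\pi}}\sqrt n .
\]
They asked about the error term and the extremal configurations. They also suggested
that $L_n$ might remain close to optimal in the lower order terms, which would tie
the question to the Gauss circle problem.

\begin{problem}
What is the order of magnitude of $\rho_n-\min_A\kop(A)$, and does the triangular
lattice account for it?
\end{problem}

Let $D_r=\{z\in\C:|z|\le r\}$. The classical lattice point estimate (see
\cite{Hlawka}) is
\begin{equation}\label{eq:gauss}
\#\big((\Lambda+t)\cap D_r\big)=\frac{2\pi}{\sqrt3}r^2+O(1+r^{2/3}),
\qquad\text{uniformly in }t\in\C.
\end{equation}
It gives $\kop(L_n)=\rho_n+O(n^{-1/6})$, and translating or rotating the lattice
does not change this. Our main result is that the optimum is smaller by an amount
bounded away from zero and infinity.

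\begin{thm}\label{thm:op}
For all sufficiently large $n$,
\[
\rho_n-\frac{2\sqrt3}{9}-O(n^{-1/2})\;\le\;\min_{A\in\C^{n\times n}}\kop(A)\;\le\;
\rho_n-\frac1{100}.
\]
Moreover, scale any minimizer so that the least distance between its eigenvalues is
$1$. Then, for every congruent copy of $\Lambda$, at least $\sqrt n/60$ eigenvalues
are at distance more than $1/200$ from that copy.
\end{thm}

So for the operator norm the error $o(\sqrt n)$ in \cite{BBGS} can be improved to
$O(1)$ and no further. We do not expect either constant to be sharp, and we do not
prove that $\rho_n-\min\kop$ converges.

The gain is made at the edge of the spectrum, and a norm has to weigh the edge
heavily to detect it. For $2\le p\le\infty$, define $\kp$ like $\kop$ with the
Schatten $p$--norm in place of the operator norm, and consider the relative gain
\[
G(n,p)=1-\frac{\min_A\kp(A)}{\kp(L_n)}\ge0.
\]
By Theorem~\ref{thm:op}, $G(n,\infty)$ has order $n^{-1/2}$. A gain of this size
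sets in when $p$ has order $\sqrt n$.

\begin{thm}\label{thm:p}
There are constants $c,C>0$ such that $G(n,p)\ge c\,n^{-1/2}$ for all large $n$ and
all $p\ge C\sqrt n$. If instead $2\le p=p(n)=o(\sqrt n)$, then
$G(n,p)=o(n^{-1/2})$.
\end{thm}

Call a set \emph{$1$--separated} if its points have mutual distances at least $1$,
and let $N(r)$ be the largest size of a $1$--separated subset of $D_r$. This is the
number of unit circles that fit into a circle of radius $2r+1$.
Theorem~\ref{thm:op} will be derived from the following estimate.

\begin{proposition}
For all sufficiently large $r$,
\[
\frac{2\pi}{\sqrt3}r^2+0.074\,r\;\le\;N(r)\;\le\;
\frac{2\pi}{\sqrt3}r^2+\frac{8\pi}{9}r+O(1).
\]
\end{proposition}

The inequality of Groemer \cite{Groemer} and Oler \cite{Oler} gives the upper bound
with $\pi$ in place of $8\pi/9=2.792\ldots$. The best earlier coefficient known to
us is $3.117\ldots$. It follows from Wegner's inequality \cite{Wegner}, by which the
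convex hull of $n$ non-overlapping unit disks has area at least
$2\sqrt3(n-1)+(2-\sqrt3)\lceil\sqrt{12n-3}-3\rceil+\pi$. These results already imply
$\min\kop\ge\rho_n-O(1)$, so on this side it is the constant that is new.

In the other direction, Sch\"urmann \cite{Sch02,Sch06} proved that for large $n$ no
subset of a lattice is an optimal packing in a smooth convex container; see
\cite{LG} for experiments in the circle. His argument frees the disks by small
motions and does not estimate the gain. We know of no earlier construction that
beats the lattice in all large circles by a fixed multiple of the perimeter.

\section{Proofs}

The theorems are deduced from the Proposition in \S\ref{sec:op} and \S\ref{sec:p}.
Two elementary inequalities are proved in \S\ref{sec:lemmas}, and the Proposition
itself in \S\ref{sec:prop}. Throughout, $h=\sqrt3/2$ is the covolume of $\Lambda$,
so that $\pi\rho_n^2=hn$. All implied constants are absolute.

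\subsection{Proof of Theorem~\ref{thm:op}}\label{sec:op}
\begin{proof}
As in \cite{BBGS}, the problem reduces to diagonal matrices. Let $z_1,\dots,z_n$ be
the eigenvalues of $A$. The least singular value of a matrix is at most the modulus
of each of its eigenvalues. By Weyl's inequality, the Schatten $p$--norm of $A$ is at
least $\|(z_1,\dots,z_n)\|_p$. Hence
\begin{equation}\label{eq:reduce}
\kp(A)\ge\frac{\|(z_1,\dots,z_n)\|_p}{\min_{i\ne j}|z_i-z_j|}
\qquad(2\le p\le\infty),
\end{equation}
with equality for diagonal $A$. So $\min\kop$ is the least radius $r_n$ with
$N(r_n)\ge n$.

Since $4\pi/\sqrt3<7.3$, the Proposition gives
\[
N(\rho_n-\tfrac1{100})\ge n-0.073\,\rho_n+0.074\,\rho_n-O(1)\ge n
\]
for large $n$. It also gives
\[
\frac{2\pi}{\sqrt3}\rho_n^2=n\le N(r_n)\le
\frac{2\pi}{\sqrt3}\Big(r_n+\frac{2\sqrt3}9\Big)^2+O(1).
\]
These are the two bounds.

The eigenvalues of a scaled minimizer form a $1$--separated subset of
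$D_{\rho_n-1/100}$. Those within $1/200$ of a given copy of $\Lambda$ correspond to
distinct points of that copy in $D_{\rho_n-1/200}$. By \eqref{eq:gauss}, the number
of such points is
\begin{equation}\label{eq:inner}
n-\frac{\pi}{50\sqrt3}\rho_n+O(n^{1/3})\le n-\frac{\sqrt n}{60}
\end{equation}
for large $n$, which proves the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:p}}\label{sec:p}
\begin{proof}
Write $\rho=\rho_n$. An annulus of width $1$ and outer radius $O(\rho)$ contains
$O(\rho)$ points of a $1$--separated set.

First let $p\ge\rho$. By Theorem~\ref{thm:op} there is a $1$--separated set of $n$
points $z_i$ in $D_r$, where $r=\rho-1/100$. Summing over annuli gives
$\sum|z_i/r|^p\le O(\rho)\sum_{k\ge0}e^{-k}=O(\rho)$. By \eqref{eq:inner}, at least
$\sqrt n/60$ entries of $L_n$ have modulus larger than $\rho-1/200$. Therefore
\[
1-G(n,p)\le\frac{\rho-1/100}{\rho-1/200}\;C_0^{1/p}
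\]
with an absolute constant $C_0$, and this also holds for $p=\infty$. The right side
is at most $1-1/(400\rho)$ once $p/\rho$ exceeds a suitable constant.

Now let $2\le p=o(\rho)$ and put $\varphi(z)=\max(1-|z/\rho|^p,0)$. We claim that
\begin{equation}\label{eq:weighted}
h\sum_{z\in P}\varphi(z)\le\int_\C\varphi+o(\rho)=h\,\frac{np}{p+2}+o(\rho),
\end{equation}
uniformly over $1$--separated sets $P$. We may assume $P\subset D_\rho$. For $z\in P$
let $V_z$ be the part of its Voronoi cell within distance $1$ of $z$, and put
\[
\varepsilon_z=\area(V_z)-h,\qquad \mu_z=\int_{V_z}(w-z)\,d\!\area(w).
\]
A classical result of Fejes T\'oth \cite[Ch.~III]{Toth} says that
$\varepsilon_z\ge0$, with equality only if $V_z$ is a regular hexagon centered at
$z$. In that case $\mu_z=0$. Both quantities depend continuously on the boundedly
many points of $P$ within distance $2$ of $z$. By compactness, for every $\delta>0$
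there is $K=K(\delta)\ge1$ with $|\mu_z|\le\delta+K\varepsilon_z/2$.

Let $g(z)=(p/\rho)\big((|z|+1)/\rho\big)^{p-2}$. The function $1-|w/\rho|^p$ is at
most $\varphi(w)$, its gradient at $z$ has norm at most $g(z)$, and its Hessian on
$V_z$ has norm at most $pg(z)/\rho$. Taylor's formula yields
\[
\int_{V_z}\varphi\ge h\varphi(z)+\varepsilon_z\varphi(z)-\big(|\mu_z|+p/\rho\big)g(z).
\]
For large $n$ we have $Kp\le\rho$. If $|z|\le\rho-K$, then
$\varphi(z)\ge Kp/(2\rho)\ge Kg(z)/2$, so the right side is at least
$h\varphi(z)-(\delta+p/\rho)g(z)$. For each of the other $O(K\rho)$ points it is at
least $h\varphi(z)-O(p/\rho)$. Summing over annuli shows $\sum_Pg=O(\rho)$. The sets
$V_z$ do not overlap, so $h\sum_P\varphi\le\int\varphi+O(\delta\rho+Kp)$. Since
$\delta$ is arbitrary, \eqref{eq:weighted} follows.

Every $1$--separated set of $n$ points thus satisfies
\[
\sum_i|z_i/\rho|^p\ge n-\sum_i\varphi(z_i)\ge\frac{2n}{p+2}-o(\rho).
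\]
For the entries of $L_n$, estimate \eqref{eq:gauss} gives
\[
\sum_i|z_i/\rho|^p=\int_0^{\rho+1}\frac{py^{p-1}}{\rho^p}\,\#\{i:|z_i|>y\}\,dy
=\frac{2n}{p+2}+O(\rho^{2/3}).
\]
By \eqref{eq:reduce} we get $(1-G(n,p))^p\ge1-o(p/\rho)$, and hence
$G(n,p)=o(1/\rho)$.
\end{proof}

\subsection{Two Lemmas}\label{sec:lemmas}
A set that comes close to the Groemer--Oler bound must resemble a triangular lattice
in the interior, while its outermost row follows the circle. To measure the conflict
between these requirements we use the odd function
\[
\Phi(v)=v^5-5v^3\,\frac v{\bar v}+5v\Big(\frac v{\bar v}\Big)^2,
\qquad v\in\C\setminus\{0\}.
\]
If $v=u+u'$ with $|u|=|u'|=1$, then $uu'=v/\bar v$, and therefore
\begin{equation}\label{eq:fifth}
\Phi(u+u')=u^5+u'^5 .
\end{equation}
Also $\Phi(uv)=u^5\Phi(v)$ for $|u|=1$. On unit vectors $\Phi(v)=v^6\bar v$, so
$\Phi$ is a relative of the sixfold bond orientation parameter in the theory of
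two--dimensional melting \cite{NH}.

For a triangle $T$ we define the \emph{excess}
\[
E(T)=\frac{\area(T)}h-\frac12 .
\]

\begin{lemma}\label{lem:triangle}
Let $T$ be a triangle with all sides at least $1$ and circumradius $R\le1$. Let
$v_1,v_2,v_3$ be its side vectors, with $v_1+v_2+v_3=0$, let $m_1,m_2,m_3$ be the
midpoints of these sides, and let $z_T$ be a vertex with the largest angle. Then
\[
\Big|\sum_j\Phi(v_j)\Big|\le18\,E(T)\qquad\text{and}\qquad
\sum_j\overline{(m_j-z_T)}\,\Phi(v_j)=O(E(T)).
\]
\end{lemma}

\begin{proof}
In the sums below, $(j,k,l)$ runs through the cyclic permutations of $(1,2,3)$. Put
$x_j=|v_j|^2-1\ge0$. We begin with the identity
\begin{equation}\label{eq:identity}
\Big|\sum\Phi(v_j)\Big|=5\,(R^{-2}-1)\,\Big|\sum x_kx_l\,v_j\Big| .
\end{equation}
Translate $T$ so that its vertices are $Ru_j$ with $|u_j|=1$ and $v_j=Rd_j$, where
$d_j=u_l-u_k$. Put $q_j=u_ku_l=-v_j/\bar v_j$. Then
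\[
\sum\Phi(Rd_j)=R^5\sum d_j^5+5R^3\sum d_j^3q_j+5R\sum d_jq_j^2 .
\]
By \eqref{eq:fifth} this polynomial in $R$ vanishes at $R=1$, so it equals
\[
R(R^2-1)\Big(R^2\sum d_j^5-5\sum d_jq_j^2\Big).
\]
Expanding shows that $\sum d_j^5=-5d_1d_2d_3\sum d_kd_l$ and
$\sum d_jq_j^2=-d_1d_2d_3\sum q_j$. Hence
\[
\sum\Phi(v_j)=5(R^{-2}-1)\,v_1v_2v_3\,Q,\qquad
Q=\sum\Big(v_kv_l+\frac{v_j}{\bar v_j}\Big).
\]
Using $v_j=-v_k-v_l$ and then $\sum\bar v_j=0$, we find
\[
\bar v_1\bar v_2\bar v_3\,Q=\sum\big(|v_k|^2|v_l|^2-|v_k|^2-|v_l|^2\big)\bar v_j
=\sum x_kx_l\,\bar v_j .
\]
This proves \eqref{eq:identity}.

Relabel so that $v_1,v_2,v_3$ have lengths $a\le b\le c$, and let $\gamma$ be the
angle opposite $c$. Every angle has sine at least $1/(2R)\ge1/2$, so
$\pi/3\le\gamma\le2\pi/3$. Put
\[
t=1-2\cos\gamma\in[0,2],\qquad w=t(2-t)\in[0,1].
\]
Then
\begin{equation}\label{eq:excess}
2E(T)=\sigma ab-1,\qquad\text{where}\quad
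\sigma=\frac{\sin\gamma}h=\sqrt{1+\frac w3}\ge1+\frac{3w}{20}.
\end{equation}
We have $\sum x_kx_lv_j=x_3(x_2-x_1)v_1-x_1(x_3-x_2)v_3$. Since $c\le a+b$, it
follows that
\[
\Big|\sum x_kx_lv_j\Big|\le x_3\big(a(b^2-a^2)+c(a^2-1)\big)\le(c^2-1)(a+b)(ab-1).
\]
This settles the first inequality if $ab=1$, so suppose $ab>1$.

Let $s$ be the leg of the isosceles triangle with base $c$ and apex angle $\gamma$.
Then $a+b\le2s$ and $ab\le s^2$. The function $y\mapsto(y-1)/(\sigma y-1)$ is
nondecreasing for $y>1$, so \eqref{eq:identity} and \eqref{eq:excess} give
\[
\Big|\sum\Phi(v_j)\Big|\le20\,s\,(R^{-2}-1)(c^2-1)\,\frac{s^2-1}{\sigma s^2-1}\,E(T).
\]
Write $s^2=1+x$. We have $c^2=(1+t)s^2$ and $R^{-2}=(3-t)/s^2$, whence $0<x\le2$ and
\[
s^2(R^{-2}-1)(c^2-1)=x(2-x)+w(1+x)-tx(2+x).
\]
We must therefore show that
\[
10x\big[x(2-x)+w(1+x)-tx(2+x)\big]\le9s(\sigma s^2-1).
\]
Now $s\ge1+x/3$, and $(t-\frac14)^2\ge0$ gives $t\ge\frac23w-\frac1{24}$. Thus it
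suffices to prove
\[
10x\Big[x(2-x)+w(1+x)-\Big(\frac{2w}3-\frac1{24}\Big)x(2+x)\Big]
\le(9+3x)\Big(x+\frac{3w}{20}(1+x)\Big).
\]
Both sides are affine in $w$, so we check the endpoints. For $w=0$ the inequality
reduces to $115x^2-214x+108\ge0$, which holds because $107^2<115\cdot108$. For $w=1$
the square bracket is $1+\frac74x-\frac{13}8x^2\le\frac32$, and the right side is
$(27+216x+69x^2)/20\ge15x$. The first inequality is proved.

The modulus of the second sum is invariant under congruences, so we may take the
vertices to be $z_T=0$, $a$ and $be^{i\gamma}$. The sum is then a smooth function of
$(a,b,\gamma)\in[1,2]^2\times[\pi/3,2\pi/3]$. At $(1,1,\pi/3)$ and at
$(1,1,2\pi/3)$ each $v_j$ is a sum of two sixth roots of unity, so
$\Phi(v_j)=\bar v_j$ by \eqref{eq:fifth}. At these two points the sum is thus the
conjugate of $\sum m_jv_j=\oint z\,dz=0$. By \eqref{eq:excess},
\[
2E(T)\ge(a-1)+(b-1)+\tfrac3{20}t(2-t),
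\]
which is at least a constant times the distance from $(a,b,\gamma)$ to the nearer of
the two points. The second estimate follows.
\end{proof}

The next lemma will be applied to edges near the circle, of length $\ell$ and at
angle $\theta$ to the tangent.

\begin{lemma}\label{lem:edge}
If $1\le\ell\le2\cos\theta$, then
\[
\frac{\ell^2}{2h}|\sin\theta|\cos\theta+\frac49\,\ell\cos\theta
+\frac1{18}\Re\Phi(\ell e^{i\theta})\ge\frac12 .
\]
\end{lemma}

\begin{proof}
By symmetry we may assume $\ell=2\cos\alpha$ with $0\le\theta\le\alpha\le\pi/3$, so
that $\ell e^{i\theta}=e^{i(\theta+\alpha)}+e^{i(\theta-\alpha)}$. Put
\[
f(\phi)=\frac49\cos\phi+\frac1{18}\cos5\phi-\frac14 .
\]
By \eqref{eq:fifth} and $\ell\ge1$, it is enough to show that
\[
S:=\frac{\sin2\theta}{2\sqrt3}+f(\alpha+\theta)+f(\alpha-\theta)\ge0 .
\]
With $\xi=\cos\phi$ we have
\[
f(\phi)=\Big(\xi-\frac12\Big)\Big[\frac12-\frac49(2\xi^2+\xi)(1-\xi^2)\Big].
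\]
For $0\le\xi\le1$, both $2\xi^2(1-\xi^2)$ and $\xi(1-\xi^2)$ lie in $[0,\frac12]$,
and hence so does the square bracket. Thus $f\ge0$ on $[0,\pi/3]$, and
$f(\phi)\ge\frac12(\cos\phi-\frac12)$ on $[\pi/3,\pi/2]$. In particular
$f(\alpha-\theta)\ge0$, and $S\ge0$ if $\alpha+\theta\le\pi/3$.

Suppose $\alpha+\theta=\pi/3+\delta$ with $0\le\delta\le\pi/6$. Then
$\delta\le\theta\le\pi/4$, so $\sin2\theta\ge\sin2\delta\ge\sqrt3\sin\delta$ and
\[
2S\ge\sin\delta+\cos(\pi/3+\delta)-\tfrac12 .
\]
The right side is concave on $[0,\pi/6]$ and vanishes at both ends, so $S\ge0$.

Finally suppose $\alpha+\theta=2\pi/3-\delta$ with $0\le\delta\le\pi/6$. Then
$\pi/6\le\theta\le\pi/3$ and $0\le\alpha-\theta\le\delta$. Since $f$ decreases on
$[0,\pi/5]$,
\[
S\ge\tfrac14+f(2\pi/3-\delta)+f(\delta)=f(\pi/3-\delta)\ge0 .
\]
The equality holds because $\cos k(\pi/3+\psi)+\cos k(\pi/3-\psi)=\cos k\psi$ for
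$k=1,5$.
\end{proof}

\subsection{Proof of the Proposition}\label{sec:prop}

\begin{proof}[Proof of the upper bound]
We count points by means of triangles and Euler's formula, as in the proof of Oler's
inequality by Folkman and Graham \cite{FG}. The additional ingredient is the lower
bound \eqref{eq:energy} for the total excess.

Let $P\subset D_r$ be $1$--separated with $N(r)$ points. No point can be added to
$P$, so the open unit disks centered at $P$ cover $D_r$. This remains true if $r$ is
increased slightly, and an increase by less than $1/r$ changes the asserted bound by
$O(1)$. We may therefore assume that the circle $\partial D_r$ avoids $P$ and the
vertices of its Voronoi diagram, and is tangent to no Voronoi edge.

A Voronoi vertex of degree $k$ in $D_r$ is the circumcenter of a convex $k$--gon
with vertices in $P$ and circumradius less than $1$. Cut this polygon into $k-2$
triangles by diagonals. Let $\mathcal T$ be the family of all these triangles,
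oriented counterclockwise. Lemma~\ref{lem:triangle} applies to each of them.

Next, traverse $\partial D_r$ counterclockwise. Whenever we pass from the cell of $z$
to the cell of $z'$, we add the pair $(z,z')$ to a list $\mathcal B$. Both points lie
within distance $1$ of the crossing point, and a line meets the circle at most twice,
so $\#\mathcal B=O(r)$.

The Voronoi cells divide $D_r$ into $\#P$ convex faces, and the crossing points are
vertices of degree three of this subdivision. Euler's formula gives
\begin{equation}\label{eq:euler}
\#P=1+\tfrac12\#\mathcal T+\tfrac12\#\mathcal B .
\end{equation}
In particular $\#\mathcal T=O(r^2)$. Moreover, whenever $F(z,z')=-F(z',z)$,
\begin{equation}\label{eq:stokes}
\sum_{T\in\mathcal T}\ \sum_{(z,z')\text{ side of }T}F(z,z')
=\sum_{(z,z')\in\mathcal B}F(z,z').
\end{equation}
To see this, note that the diagonals cancel, and consider the part in $D_r$ of a
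Voronoi edge. If its ends are both Voronoi vertices, or both on the circle, it
contributes two opposite terms to one side of \eqref{eq:stokes}. Otherwise it
contributes the same term to each side.

Let $(z,z')\in\mathcal B$ have crossing point $z_0$, and let $\tau=iz_0/r$ be the
unit tangent there. The points $z,z'$ are equidistant from $z_0$ and lie on the inner
side of the tangent line. The direction of the crossing gives
$\Re(\bar\tau(z'-z))>0$. We can thus write
\[
z=z_0+\tau se^{i\phi},\qquad z'=z_0+\tau se^{i\phi'},\qquad
0<s<1,\quad0\le\phi'<\phi\le\pi .
\]
Then $z'-z=\tau\ell e^{i\theta}$, where $\ell=2s\sin\frac{\phi-\phi'}2$ and
$\theta=\frac{\phi+\phi'-\pi}2$. Since $|\theta|\le\frac\pi2-\frac{\phi-\phi'}2$, we
have $1\le\ell\le2\cos\theta$. So Lemma~\ref{lem:edge} applies to each pair in
$\mathcal B$.

We use \eqref{eq:stokes} twice. First take $F(z,z')=\frac12\Im(\bar zz')$, for which
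the left side is the total area of the triangles. For $(z,z')\in\mathcal B$ let
$\Delta$ be the principal argument of $z'/z$, and put $\eta=s\sin\phi$,
$\eta'=s\sin\phi'$. Up to errors $O(1/r)$ we have $|z|=r-\eta$, $|z'|=r-\eta'$ and
$r\Delta=\ell\cos\theta$. Each arc between consecutive crossings stays within
distance $1$ of the corresponding point of $P$, so the angles $\Delta$ add up to
$2\pi$. Hence
\begin{equation}\label{eq:length}
\sum_{\mathcal B}\ell\cos\theta=2\pi r+O(1).
\end{equation}
Furthermore
\[
\tfrac12r^2\Delta-\tfrac12|z||z'|\sin\Delta=\tfrac12(\eta+\eta')\,\ell\cos\theta+O(1/r),
\]
and $\eta+\eta'\ge|\eta-\eta'|=\ell|\sin\theta|$. Summing over $\mathcal B$, we obtain
\begin{equation}\label{eq:area}
\sum_{\mathcal T}\area(T)\le\pi r^2-\sum_{\mathcal B}\frac{\ell^2}2|\sin\theta|\cos\theta+O(1).
\end{equation}

Second, take
\[
F(z,z')=\Re\Big[\zeta\Big(\frac{z+z'}2\Big)\Phi(z'-z)\Big],\qquad
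\zeta(z)=\Big(\frac{-i\bar z}{r}\Big)^5 .
\]
On $D_r$ we have $|\zeta|\le1$ and $|\partial_{\bar z}\zeta|\le5/r$. Because $\zeta$
is antiholomorphic, in the notation of Lemma~\ref{lem:triangle},
\[
\zeta(m_j)=\zeta(z_T)+\partial_{\bar z}\zeta(z_T)\,\overline{(m_j-z_T)}+O(r^{-2}).
\]
By that lemma, $T$ contributes at most $(18+O(1/r))E(T)+O(r^{-2})$ to the left side
of \eqref{eq:stokes}. On the right side $\zeta(z_0)=\bar\tau^5$, so
$F(z,z')=\Re\Phi(\ell e^{i\theta})+O(1/r)$. In particular the right side is $O(r)$,
and dividing by $18+O(1/r)$ gives
\begin{equation}\label{eq:energy}
\sum_{\mathcal T}E(T)\ge\frac1{18}\sum_{\mathcal B}\Re\Phi(\ell e^{i\theta})-O(1).
\end{equation}

Now insert $\frac12\#\mathcal T=\frac1h\sum\area(T)-\sum E(T)$ into \eqref{eq:euler}.
By \eqref{eq:area}, \eqref{eq:energy}, Lemma~\ref{lem:edge} and \eqref{eq:length},
\begin{align*}
\#P&\le\frac{\pi r^2}h+\sum_{\mathcal B}\Big(\frac12-\frac{\ell^2}{2h}|\sin\theta|\cos\theta
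-\frac1{18}\Re\Phi(\ell e^{i\theta})\Big)+O(1)\\
&\le\frac{\pi r^2}h+\frac49\sum_{\mathcal B}\ell\cos\theta+O(1)
=\frac{2\pi}{\sqrt3}r^2+\frac{8\pi}9r+O(1).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of the lower bound]
Where a lattice row leaves the disk at a shallow angle, there is unused room above
the next row. We buckle that row so that three points take the place of two (see
Figure~\ref{fig:move}). Buckled rows are familiar from packings in a strip
\cite{Furedi}, and we count the suitable places by Blichfeldt's classical averaging
over translations.

\begin{figure}[h!]
\begin{tikzpicture}[scale=1.05]
\foreach \x in {-1.5,-0.5,0.5,1.5,2.5,3.5,4.5}
  {\draw (\x,-0.866) circle (0.5); \fill (\x,-0.866) circle (0.04);}
\foreach \x in {-1,0,3,4} {\draw (\x,0) circle (0.5); \fill (\x,0) circle (0.04);}
\foreach \x in {-1.5,-0.5} {\draw (\x,0.866) circle (0.5); \fill (\x,0.866) circle (0.04);}
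\foreach \x/\y in {0.6/0.8,1.34/0.125,2.21/0.62}
  {\filldraw[fill=gray!25] (\x,\y) circle (0.5); \fill (\x,\y) circle (0.04);}
\draw[dashed] (-2.2,1.046)--(5,0.47);
\node[below] at (0,0) {\small$0$}; \node[below] at (3,0) {\small$3$};
\node[below] at (0.6,0.8) {\small$y_1$}; \node[below] at (1.34,0.125) {\small$y_2$};
\node[below] at (2.21,0.62) {\small$y_3$};
\end{tikzpicture}
\caption{The lattice points $1,2$ are replaced by $y_1,y_2,y_3$. Centers must stay
below the dashed line, which narrowly excludes $\omega$.}
\label{fig:move}
\end{figure}

Let
\[
y_1=0.6+0.8i,\qquad y_2=1.34+0.125i,\qquad y_3=2.21+0.62i .
\]
Let $\Lambda'$ be obtained from $\Lambda$ by deleting $1$, $2$ and all points with
$\Re z\ge\frac12$ and $\Im z\ge h$. We check, row by row, that
$\Lambda'\cup\{y_1,y_2,y_3\}$ is $1$--separated. The steps of the chain
$0,y_1,y_2,y_3,3$ have squared lengths
\[
1,\qquad1.003225,\qquad1.001925,\qquad1.0085,
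\]
and non-consecutive members have real parts more than $1$ apart. This handles the
$y_j$ and the row at height $0$. The points of $\Lambda'$ at height $h$ have real
part at most $-\frac12$, and those at height $2h$ have real part at most $0$. They
are far enough away because $\Re y_j\ge\frac12$ and $\Im y_j\le h$. For the row at
height $-h$ only $y_2$ needs checking, and
$|y_2-(\frac32-ih)|^2>0.16^2+0.99^2>1$. All other rows are at vertical distance more
than $1$ from the $y_j$.

Let $\Omega$ be the set of $a\in\C$ with $0\le\Re a\le r/7$ and $\Im a>0$ such that
\[
a+\omega\notin D_r,\qquad a+y\in D_r\quad\text{for all }y\in Y:=\{\omega-1,\,y_1,\,y_2,\,y_3,\,3\}.
\]
Fix $t\in\C$ and let $P=(\Lambda+t)\cap D_r$. For $a\in(\Lambda+t)\cap\Omega$, the
\emph{move at $a$} removes $a+1$ and $a+2$ from $P$ and inserts the three points
$a+y_j\in D_r$. The point $a+\omega$ lies in the first quadrant and outside $D_r$, and
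hence so does every point whose two coordinates are at least as large. The remaining
points of $P$ therefore lie in $a+\Lambda'$, and the move preserves $1$--separation.

All these moves can be made together. Let $a\ne a'$ be two points of
$(\Lambda+t)\cap\Omega$. They lie in different rows, because $a+\omega-1$ is the
rightmost point of $P$ in its row, and likewise for $a'$. Say
$\Im(a'+\omega)\le\Im a$. Since $a+3\in D_r$ and $a'+\omega\notin D_r$, we have
$\Re(a'+\omega)>\Re a+3$. As $\Re(a'-a)\in\frac12\Z$, this forces $\Re(a'-a)\ge3$. So
the points inserted by the two moves are more than $1$ apart.

Let $g$ be one of the twelve linear isometries that preserve $\Lambda$. At a point
$a\in(\Lambda+t)\cap g\Omega$ we can in the same way replace $a+g(1)$, $a+g(2)$ by the
points $a+g(y_j)$. Moves belonging to different $g$ do not interfere. Indeed, the
points inserted for $\Omega$ have real part at least $0.6$, and those inserted for its
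mirror image in the imaginary axis have real part at most $-0.6$. The six rotated
copies of this pair of regions are at mutual distances of order $r$. Each move gains a
point, so averaging over $t\in\C/\Lambda$ gives
\begin{equation}\label{eq:average}
N(r)\ge\frac{\pi r^2+12\area(\Omega)}h .
\end{equation}

It remains to estimate $\area(\Omega)$. Let $0\le X\le r/7$, and put
$H=\sqrt{r^2-X^2}$ and $m=X/H$. For bounded $\xi$, the upper half of the circle has
height $H-m\xi+O(1/r)$ above $X+\xi$. The section of $\Omega$ by the line $\Re a=X$
therefore has length at least $W(m)-O(1/r)$, where
\[
W(m)=\min_{y\in Y}\big(\Im(\omega-y)+m\Re(\omega-y)\big).
\]
The function $W$ is concave, and since $h>0.866$,
\[
W(m)\ge\min\{m,\ 0.066-0.1m,\ 0.741-0.84m,\ 0.246-1.71m,\ 0.866-2.5m\}.
\]
At $m=0,\ 0.06,\ 0.11,\ 0.143$ its values are thus at least $0,\ 0.06,\ 0.055,\ 0$.
By concavity,
\[
\int_0^{0.143}W(m)\,dm\ge0.0018+0.002875+0.0009075>0.00558 .
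\]
These values of $m$ all occur, since $0.143<1/\sqrt{48}$, and for them
$dX/dm=r(1+m^2)^{-3/2}\ge0.969\,r$. Hence $\area(\Omega)\ge0.0054\,r-O(1)$. Since
$12\cdot0.0054/h>0.0748$, the lower bound follows from \eqref{eq:average}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBGS}
C.~Beltr\'an, L.~B\'etermin, P.~Grabner, and S.~Steinerberger, \emph{How
well-conditioned can the eigenvalue problem be?}, arXiv:2105.07922 (2021).

\bibitem{Toth}
L.~Fejes T\'oth, \emph{Lagerungen in der Ebene, auf der Kugel und im Raum}, 2nd ed.,
Springer, Berlin, 1972.

\bibitem{FG}
J.~H. Folkman and R.~L. Graham, \emph{A packing inequality for compact convex subsets
of the plane}, Canad. Math. Bull. \textbf{12} (1969), 745--752.

\bibitem{Furedi}
Z.~F\"uredi, \emph{The densest packing of equal circles into a parallel strip},
Discrete Comput. Geom. \textbf{6} (1991), 95--106.

\bibitem{Groemer}
H.~Groemer, \emph{\"Uber die Einlagerung von Kreisen in einen konvexen Bereich}, Math.
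Z. \textbf{73} (1960), 285--294.

\bibitem{Hlawka}
E.~Hlawka, \emph{\"Uber Integrale auf konvexen K\"orpern I}, Monatsh. Math.
\textbf{54} (1950), 1--36.

\bibitem{LG}
B.~D. Lubachevsky and R.~L. Graham, \emph{Curved hexagonal packings of equal disks in
a circle}, Discrete Comput. Geom. \textbf{18} (1997), 179--194.

\bibitem{NH}
D.~R. Nelson and B.~I. Halperin, \emph{Dislocation-mediated melting in two
dimensions}, Phys. Rev. B \textbf{19} (1979), 2457--2484.

\bibitem{Oler}
N.~Oler, \emph{An inequality in the geometry of numbers}, Acta Math. \textbf{105}
(1961), 19--48.

\bibitem{Sch02}
A.~Sch\"urmann, \emph{On extremal finite packings}, Discrete Comput. Geom. \textbf{28}
(2002), 389--403.

\bibitem{Sch06}
A.~Sch\"urmann, \emph{On packing spheres into containers (about Kepler's finite sphere
packing problem)}, arXiv:math/0506200.

\bibitem{Wegner}
G.~Wegner, \emph{\"Uber endliche Kreispackungen in der Ebene}, Studia Sci. Math.
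Hungar. \textbf{21} (1986), 1--28.

\end{thebibliography}
\end{document}
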